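# Unlimited-Resolution Radar via Basis Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which finite-energy pulses allow $\ell_1$ minimization to resolve arbitrarily close targets in the time-frequency plane. The answer depends on the volume under the ambiguity surface. If it is finite, there is a resolution limit even without noise. If it is infinite, then for any number of targets in almost any positions the true scene is a minimizer, and every minimizer locates the targets up to a fixed line or lattice. We also give explicit pulses for which every scene is the unique minimizer. The cubic chirp $(1+t^2)^{-\alpha/2}\mathrm e^{2\pi \mathrm i t^3}$, $\alpha>1/2$, is such a pulse exactly when $\alpha\le 3/2$, and for $\alpha<3/2$ its resolution scales optimally with the noise level. Other such pulses have time-bandwidth product arbitrarily close to that of the Gaussian.

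**Index Terms.** Compressed sensing, radar, super-resolution, ambiguity function, Feichtinger algebra, cubic chirp.

## I. Introduction

A matched filter blurs each radar target by the ambiguity function of the transmitted pulse. Herman and Strohmer [1] replaced the matched filter by $\ell_1$ minimization. They showed that the Alltop sequence, a discrete cubic chirp, then separates adjacent points of an $N\times N$ grid in sufficiently sparse scenes. They also reported a simulation in which the same method, used with a Gaussian pulse, misses all of three targets.

In [1] a finer grid requires a new pulse. We ask whether one finite-energy pulse can work at all scales, and which pulses must fail as the Gaussian does. The answer has three parts. (1) The pulses for which $\ell_1$ minimization prefers a wrong scene, on a set of target positions of positive measure, are exactly those with an integrable ambiguity function. (2) A slowly tapered cubic chirp recovers every scene, with no grid and no condition on sparsity or separation. (3) This is also possible with a pulse that nearly attains equality in Heisenberg's inequality.

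The model is idealized, in that the whole analog echo is observed. Section II reviews earlier work and Section III states the results. Sections IV–VI interpret them, and the Appendix contains the proofs.

### A. Notation and Tools from Time-Frequency Analysis

Write $e(x)=\mathrm e^{2\pi\mathrm ix}$. For $z=(\tau,\omega)$ let $\pi(z)f(t)=e(\omega t)f(t-\tau)$. With $[z,z']=\omega\tau'-\tau\omega'$ we have

$$\pi(z)\pi(z')=e(-\tau\omega')\pi(z+z')=e([z,z'])\pi(z')\pi(z).\tag{1}$$

The short-time Fourier transform is $V_hf(z)=\langle f,\pi(z)h\rangle$, and the *ambiguity surface* of $f$ is $|\mathcal A_f|=|V_ff|$. Throughout, $g(t)=2^{1/4}\mathrm e^{-\pi t^2}$ and $\mathcal S$ is the Schwartz space.

Every pulse of unit energy has $\int|\mathcal A_f|^2=1$. The *volume* $\int|\mathcal A_f|$, however, may be infinite. The pulses of finite volume form the *Feichtinger algebra* $S_0$ [2], [3]. This algebra contains $\mathcal S$ and consists of continuous functions, so it contains the Gaussian but not the rectangular pulse.

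## II. Compressed Sensing Without a Grid

Off the grid, the $\ell_1$ norm becomes the total variation norm of a measure [4]. Heckel, Morgenshtern and Soltanolkotabi [5] proved recovery of delay-Doppler scenes by this method, using a random probe and a minimum separation. Bodmann, Flinth and Kutyniok [6] treated separated time-frequency shifts of a Gaussian. For continuously parametrized dictionaries in finite dimensions, some separation is necessary [7].

Parametric methods avoid separation in the absence of noise. Bajwa, Gedalyahu and Eldar [8] identify scenes in a known underspread region, with a time-bandwidth product that grows with the number of targets. Vlačić, Aubel and Bölcskei [9] found density conditions for stable identification of separated scenes in the whole plane, using probes in $S_0$. Our positive results concern the probes outside that class.

## III. Scene Identification via Basis Pursuit

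### A. Problem Formulation

Fix a nonzero $f\in L^2(\mathbb R)$. The *echo* of a finite complex measure $\mu$ on $\mathbb R^2$ is

$$H_\mu f=\int\pi(z)f\,d\mu(z).$$

A *scene* is a measure $s=\sum_jc_j\delta_{z_j}$ with distinct points $z_j$ and $\|s\|=\sum_j|c_j|<\infty$. Given $y=H_sf$, Basis Pursuit (BP) solves

$$\min\|\mu\|\quad\text{s.t.}\quad H_\mu f=y\tag{2}$$

over all finite complex measures. Minimizers exist by weak\* compactness. We call $f$ **perfect** if every scene is the unique solution of (2) for its own echo.

The constraint alone never determines $\mu$. Indeed, if $0\ne h\in\mathcal S$ is orthogonal to $f$, then the measure $V_hg(z)\,dz$ has echo $\langle f,h\rangle g=0$.

### B. The Volume Under the Ambiguity Surface

We begin with the negative result. Its mechanism is the familiar continuity obstruction, as in [7].

**Theorem 1.** *Suppose $\int|\mathcal A_f|<\infty$. Then there is an $r>0$ such that any two distinct points at distance less than $r$ carry a scene which is not a solution of BP. Moreover, if $K$ targets in a bounded region $\Omega$ have independent coefficients, uniform on the unit circle, then the scene is a solution with probability at most $C_{f,\Omega}/\sqrt K$.*

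Our main result is the converse. It assumes nothing else about the pulse.

**Theorem 2.** *Suppose $\int|\mathcal A_f|=\infty$. Then there is a closed subgroup $\Gamma\subset\mathbb R^2$, which either lies in a line or is a lattice of integer cell area, with the following property. For every $K$, almost every $(z_1,\dots,z_K)\in(\mathbb R^2)^K$, and all $c\in\mathbb C^K$:*

1. *the scene $s=\sum_jc_j\delta_{z_j}$ is a solution of BP;*
2. *every solution $\mu$ is carried by the $K$ disjoint cosets $z_j+\Gamma$, and $|\mu|(z_j+\Gamma)=|c_j|$.*

**Remark.** "Almost every" cannot be dropped. Let $f$ be time-limited, and let $\chi\in C_c^\infty$ equal $1$ on its support. Then $\pi(0,\omega)f-f=(e(\omega t)-1)\chi f$. The Fourier transform of $(e(\omega t)-1)\chi$ tends to zero in $L^1$ as $\omega\to0$. Hence this two-target echo is also produced by a measure of small norm.

### C. The Probing Pulse

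We next look for pulses with no exceptional scenes and no ambiguity. The analog counterpart of the Alltop sequence is

$$f_\alpha(t)=(1+t^2)^{-\alpha/2}e(t^3),$$

which has finite energy for $\alpha>1/2$.

**Theorem 3.** *Let $\alpha>1/2$. Then $f_\alpha$ is perfect if and only if $\alpha\le3/2$.*

These chirps have heavy tails, but a perfect pulse can be much better localized. For $0<p,q<\infty$ let $X_{p,q}$ consist of the $f\in L^2$ with

$$\int|t|^p|f(t)|^2dt+\int|\omega|^q|\hat f(\omega)|^2d\omega<\infty .$$

**Theorem 4.** *The space $X_{p,q}$ contains a perfect pulse if and only if $1/p+1/q\ge1$. In that case there is an explicit $f_*\in X_{p,q}$ such that $h+\varepsilon f_*$ is perfect for every $h\in\mathcal S$ and every $\varepsilon\ne0$.*

Take $p=q=2$ and $h=g$. As $\varepsilon\to0$, the product of RMS duration and RMS bandwidth of these perfect pulses tends to the Heisenberg minimum $1/4\pi$.

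***With Additive Noise.*** Suppose that $\|y-H_sf\|_2\le\varepsilon$, where $\varepsilon>0$. Let $\mu^\star$ minimize $\|\mu\|$ subject to $\|H_\mu f-y\|_2\le\varepsilon$.

**Theorem 5.** *Let $f=f_\alpha$ with $1/2<\alpha<3/2$. Put $\beta=\alpha-\frac12$ and $\gamma=\min(\frac12,\frac32-\alpha)$. Suppose $\|s\|\le1$ and $s$ has $K$ targets at mutual distances at least $2\Delta$, where $0<\Delta\le1$. If $B_j$ is the open disc of radius $\Delta$ about $z_j$, then*

$$\sum_j\Big||\mu^\star|(B_j)-|c_j|\Big|+|\mu^\star|\Big(\mathbb R^2\setminus\bigcup_jB_j\Big)\le C_\alpha K\Big(\frac{\varepsilon}{\Delta^{\beta}}\Big)^{\gamma/(\beta+\gamma)}.$$

*Conversely, there is such a scene with $K=2$, $\|s\|=1$ and $\|H_sf\|_2\le C_\alpha\Delta^\beta$.*

## IV. Radar: Comparison of Resolution Limits

The matched filter is limited by $\int|\mathcal A_f|^2$, which no choice of pulse can change. By Theorems 1 and 2, the corresponding quantity for BP is $\int|\mathcal A_f|$. When this is finite, the blurred matched-filter image is itself a competitor in (2). For two close targets in opposite phase it has smaller norm than the true scene.

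When the volume is infinite, the only ambiguities that can remain for generic positions are of two classical kinds. A line corresponds to the range-Doppler coupling of a spike or linear chirp. A lattice corresponds to the ambiguities of a pulse train.

In noise, Theorem 5 resolves any fixed number of targets down to $\Delta\asymp\varepsilon^{1/\beta}$. The number of targets affects the constant but not the exponent. No method does better with this pulse, since for $\varepsilon\ge C_\alpha\Delta^\beta$ a pair of targets can be indistinguishable from the empty scene. For $\alpha=1$ the resolution is of order $\varepsilon^2$.

These results do not improve on the limit discussed in [1] for a fixed observation time and bandwidth. Our filters for the chirp reach resolution $\Delta$ by using the echo at times of order $1/\Delta$. What the theorems show is that a finite amount of energy can serve all scales at once.

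## V. Other Applications

For the perfect pulses constructed here, Lemma 3 below recovers the atoms of *any* finite measure from its echo by linear filtering. In channel sounding, the specular paths can therefore be identified exactly in the presence of arbitrary diffuse scattering of finite total strength.

The time-frequency shifts of a perfect pulse admit no nontrivial absolutely summable linear relation. In contrast, even finite linear independence can fail for Schwartz functions [12].

Finally, Theorems 1 and 2 characterize $S_0$. A nonzero $f\in L^2$ belongs to $S_0$ if and only if the pairs of points that carry a non-minimizing scene do not form a null set.

## VI. Discussion

We have determined which pulses give BP a resolution limit for generic target positions, and we have found sharp thresholds for perfect recovery in two natural families.

Theorem 2 does not assert uniqueness, and we do not know whether $\Gamma$ can always be taken trivial. Nor have we characterized all perfect pulses. Theorem 4 is a noiseless statement, and its filters converge very slowly. We prove a rate in noise only for the cubic chirp.

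## Appendix: Proof of the Theorems

We use four standard results.

**Proposition 1** ([2], Chapters 3, 11 and 12). *Let $f,h,y\in L^2$. Then $V_hf\in C_0(\mathbb R^2)$, $\|V_hf\|_2=\|h\|_2\|f\|_2$, and*

$$\int V_hy(z)\pi(z)f\,dz=\langle f,h\rangle y\ \text{ weakly},\qquad |V_hf|\le|V_gf|*|V_hg|.$$

*Moreover, $V_ff\in L^1$ if and only if $V_gf\in L^1$.*

**Proposition 2** (Jankov–von Neumann; [13], Theorems 18.1 and 21.10). *Let $Y$ be a Polish space and let $X\subset\mathbb R^d\times Y$ be Borel. The projection $E$ of $X$ to $\mathbb R^d$ is Lebesgue measurable, and there is a Lebesgue measurable map $E\to Y$ whose graph lies in $X$.*

**Proposition 3** (van der Corput; [14], Chapter VIII). *Let $\varphi$ be real and smooth, with $|\varphi^{(k)}|\ge\Lambda$ on an interval $I$. Assume $k=2$, or $k=1$ and $\varphi'$ is monotone. Then for $A\in C^1(I)$,*

$$\Big|\int_IA\,e(\varphi)\Big|\le C\Lambda^{-1/k}\Big(\sup_I|A|+\int_I|A'|\Big).$$

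**Proposition 4** (Weyl [15]). *If a nonconstant real polynomial $P$ has irrational leading coefficient, then $\sum_{|k|\le n}e(P(k))=o(n)$.*

### A. Theorem 1

Normalize $\|f\|_2=1$. By Proposition 1 the measure $V_fy(z)\,dz$ has echo $y$. So the minimum in (2) is at most $\|V_fy\|_1$.

By (1), $V_f(\pi(w)f)$ is the translate of $V_ff$ by $w$, times a unimodular factor that tends pointwise to $1$ as $w\to0$. Hence $y_w=\pi(w)f-f$ satisfies $\|V_fy_w\|_1\to0$. Choose $r$ so that $\|V_fy_w\|_1<2$ for $|w|<r$. For any $z$ and $w\ne0$, the function $\pi(z)y_w$ is the echo of a scene of norm $2$ on $\{z,z+w\}$. Since $\|V_f\pi(z)y_w\|_1=\|V_fy_w\|_1$, the first claim follows.

Two applications of Proposition 1 bound $|V_ff|$ by the convolution of an integrable function with the Gaussian $|V_gg|$. Therefore $\Theta(\lambda)=\sup_{z\in\Omega}|V_ff(\lambda-z)|$ is integrable. For the random scene, $\mathbb E|V_fy(\lambda)|^2\le K\Theta(\lambda)^2$, so $\mathbb E\|V_fy\|_1\le\sqrt K\|\Theta\|_1$. The scene can be a solution only if $\|V_fy\|_1\ge K$, and Markov's inequality finishes the proof. ∎

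### B. Theorem 2

We first average over target positions to turn equality of echoes into an inequality between positive functions. We then pass to a limit of shifted copies of $f$, for which the inequality becomes an equality.

Let $\varrho(u)=\pi^{-1}(1+|u|)^{-3}$, a probability density on $\mathbb R^2$. For $h\in\mathcal S$ put

$$F_h=|V_hf|,\qquad F=\varrho*F_g,\qquad\|h\|_*=\sup|V_gh|/\varrho .$$

The norm $\|\cdot\|_*$ is continuous on $\mathcal S$. The function $F$ is bounded and strictly positive. By Proposition 1, $\int F=\infty$ and

$$F_h\le\|h\|_*F,\qquad F(\lambda-z)\le(1+|z|)^3F(\lambda).\tag{3}$$

Fix a countable dense set $\mathcal D\subset\mathcal S$. For finite positive measures $a,m$, write $a\prec m$ if for every $h\in\mathcal D$ and $\varepsilon>0$ there is a positive measure $k$ with $\|k\|\le\varepsilon$ such that

$$a*F_h\le m*F_h+k*F\quad\text{outside a bounded set.}\tag{4}$$

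**Lemma 1.** *For almost every $\mathbf z=(z_1,\dots,z_K)$ the following holds. If $s=\sum c_j\delta_{z_j}$, $H_\mu f=H_sf$ and $\|\mu\|\le\|s\|=1$, then $|s|\prec|\mu|$.*

*Proof.* Fix $h\in\mathcal D$ and $\varepsilon=1/n$ with $n\ge2$. There are countably many such choices. It therefore suffices to prove (4) with $\|k\|\le C_h\varepsilon$ outside a null set of $\mathbf z$.

*Step 1: Rounding.* Choose $\ell>0$ so that $\|\pi(w)^*h-h\|_*\le\varepsilon$ for $w\in[0,\ell)^2$. For $\zeta=(\tau,\omega)$ put $\chi_{\zeta,\lambda}(w)=e([w,\lambda-(0,\omega)])$. By (1),

$$V_h(\pi(\zeta+w)f)(\lambda)=\chi_{\zeta,\lambda}(w)\,V_{\pi(w)^*h}(\pi(\zeta)f)(\lambda).$$

So for $w\in[0,\ell)^2$, (3) gives

$$\big|V_h(\pi(\zeta+w)f)(\lambda)-\chi_{\zeta,\lambda}(w)V_h(\pi(\zeta)f)(\lambda)\big|\le\varepsilon F(\lambda-\zeta).\tag{5}$$

For a positive measure $m$, obtain $\tilde m$ by moving the mass of each cell $\zeta+[0,\ell)^2$, $\zeta\in\ell\mathbb Z^2$, to its corner $\zeta$. Taking moduli in (5) gives

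$$|m*F_h-\tilde m*F_h|\le\varepsilon\,\tilde m*F.\tag{6}$$

*Step 2: Selection.* Give the unit ball of measures its weak\* topology, which is compact and metrizable. Let $X$ be the set of triples $(\mathbf z,c,\mu)$ with $\|\mu\|\le\|c\|_1=1$ and $H_\mu f=\sum c_j\pi(z_j)f$. It is closed, because $V_vf\in C_0$ for all $v\in L^2$.

The map $\mu\mapsto|\mu|(U)$ is lower semicontinuous for open $U$, so the mass of each cell is a Borel function of $\mu$. Since $\ell^1(\ell\mathbb Z^2)$ is separable, we can split $X$ into countably many Borel pieces with two properties. On each piece the corners $\zeta_j$ of the cells containing the $z_j$ are fixed. Also, $c$ and the rounding of $|\mu|$ each vary by at most $\varepsilon^{K+1}$ in $\ell^1$ norm.

Discard every $\mathbf z$ that lies in the projection of a piece whose projection is null. Now take a piece whose projection $E$ has $|E|>0$, and any triple $(\mathbf z^0,c^0,\mu^0)$ in it. We prove (4) for $a=\sum|c_j^0|\delta_{z_j^0}$ and $m=|\mu^0|$.

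By Proposition 2, select triples $(\mathbf z,c^{\mathbf z},\mu_{\mathbf z})$ in the piece, measurably in $\mathbf z\in E$. Put $m_{\mathbf z}=|\mu_{\mathbf z}|$ and

$$r_{\mathbf z}=|\tilde m_{\mathbf z}-\tilde m|+\sum_j|c_j^{\mathbf z}-c_j^0|\,\delta_{\zeta_j},\qquad\text{so that }\ \|r_{\mathbf z}\|\le2\varepsilon^{K+1}.$$

*Step 3: Alignment.* Let $E_\lambda$ be the set of $\mathbf z\in E$ for which each of the $K$ numbers

$$c_j^0\,\chi_{\zeta_j,\lambda}(z_j-\zeta_j)\,V_h(\pi(\zeta_j)f)(\lambda)\tag{7}$$

is zero or has argument in $[-\pi\varepsilon,\pi\varepsilon]$. The $j$th condition holds on a periodic family of parallel strips in the $z_j$-plane. These strips fill a fraction $\varepsilon$ of the plane, and their period tends to zero as $|\lambda|\to\infty$. Approximating $E$ in measure by finite unions of products of squares, we get $|E_\lambda|\ge\frac12\varepsilon^K|E|$ for all large $|\lambda|$.

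For $\mathbf z\in E_\lambda$, the sum of the numbers (7) has modulus at least $\cos(\pi\varepsilon)\,\tilde a*F_h(\lambda)$. On the other hand, equality of the echoes gives

$$\Big|\sum_jc_j^{\mathbf z}V_h(\pi(z_j)f)(\lambda)\Big|\le m_{\mathbf z}*F_h(\lambda).$$

Comparing the two sums by (5), and using (3) and (6), we obtain

$$a*F_h(\lambda)\le m*F_h(\lambda)+C_h\big(\varepsilon\tilde a+\varepsilon\tilde m+r_{\mathbf z}\big)*F(\lambda).$$

Average this over $\mathbf z\in E_\lambda$. For large $|\lambda|$, the average of $r_{\mathbf z}$ is at most the measure $2\varepsilon^{-K}|E|^{-1}\int_Er_{\mathbf z}\,d\mathbf z$. That measure does not depend on $\lambda$ and has mass at most $4\varepsilon$. This proves (4). ∎

**Lemma 2.** *Let $\mathcal C$ be the set of pairs $(a,m)$ such that $a$ is a finitely supported probability measure, $\|m\|\le1$ and $a\prec m$. There is a group $\Gamma$ as in Theorem 2 such that, for all $(a,m)\in\mathcal C$, the measures $a$ and $m$ have the same image in $\mathbb R^2/\Gamma$.*

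The weights below come from Rubio de Francia's iteration device. The last step is a variant of the Plotkin–Rudin equimeasurability argument [16].

*Proof.* Under narrow convergence, meaning convergence against bounded continuous functions, the finite positive measures form a separable metrizable space. The conclusion is preserved by narrow limits. So it suffices to treat a countable dense subset $\mathcal C_0\subset\mathcal C$.

*Step 1: Almost invariant weights.* List as $k_1,k_2,\dots$ the following measures: $\varrho(u)\,du$, all $a$ and $m$ occurring in $\mathcal C_0$, and one measure $k$ from (4) for each pair in $\mathcal C_0$, each $h\in\mathcal D$ and each rational $\varepsilon>0$.

Let $k_{il}$ be the restriction of $k_i$ to the exterior of a disc so large that $\|k_{il}\|\le4^{-i-l}$. Put $\nu=\frac12\sum_{i,l\ge1}2^{i+l}k_{il}$. Then $\|\nu\|\le\frac12$, and

$$\text{for all } i\text{ and }\varepsilon>0,\quad k_i\le\varepsilon\nu\ \text{ outside a bounded set.}\tag{8}$$

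With $\nu^{*0}=\delta_0$, define the integrable functions

$$\theta_n(\lambda)=\sum_{j\ge0}\int\mathrm e^{-|\lambda+z|/n}\,d\nu^{*j}(z).$$

They satisfy

$$\mathrm e^{-|\lambda|/n}\le\theta_n(\lambda)\le2,\qquad \mathrm e^{-|z|/n}\le\frac{\theta_n(\lambda+z)}{\theta_n(\lambda)}\le\mathrm e^{|z|/n},\qquad\int\theta_n(\lambda+z)\,d\nu(z)\le\theta_n(\lambda).$$

Use the second property for bounded $z$, and the third together with (8) for the remaining $z$. This shows that, uniformly in $\lambda$ as $n\to\infty$,

$$\int\theta_n(\lambda+z)\,dk_i(z)=(\|k_i\|+o(1))\,\theta_n(\lambda).$$

For bounded $G$ put $L_n(G)=\int\theta_nG\big/\int\theta_nF$. The denominator tends to infinity, since $\int F=\infty$. Thus $L_n(G)\to0$ whenever $G$ has bounded support. By Fubini's theorem, for $0\le G\le CF$,

$$L_n(k_i*G)=\|k_i\|L_n(G)+o(1),\qquad L_n(\nu*F)\le1.\tag{9}$$

In particular $L_n(F_g)\to1$.

Consider $D=(m-a)*F_h$ with $(a,m)\in\mathcal C_0$ and $h\in\mathcal D$. Since $\|m\|\le\|a\|$, (9) gives $\limsup L_n(D)\le0$. By (4) and (9), the negative part satisfies $L_n(D^-)\to0$. Hence $L_n(|D|)\to0$.

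*Step 2: A limiting pulse.* Under the probability density proportional to $\theta_nF$, the mean of $G/F$ is $L_n(G)$. Since $F_g/F\le\|g\|_*$, the event $F_g\ge F/2$ has probability at least $1/(3\|g\|_*)$ for large $n$. Put $M=6\|g\|_*$. Markov's inequality and a diagonal argument over the countably many $D$ give points $\lambda_n$ such that

$$F_g(\lambda_n)\ge\tfrac12F(\lambda_n),\qquad\nu*F(\lambda_n)\le MF(\lambda_n),\qquad\frac{D(\lambda_n)}{F(\lambda_n)}\to0\ \text{ for each }D.$$

Let $x_n=\pi(\lambda_n)^*f/F(\lambda_n)$. Then $|\langle\pi(z)x_n,h\rangle|=F_h(\lambda_n-z)/F(\lambda_n)$. By (3), for all $h\in\mathcal S$,

$$|\langle\pi(z)x_n,h\rangle|\le(1+|z|)^3\|h\|_*,\qquad\int|\langle\pi(z)x_n,h\rangle|\,d\nu(z)\le M\|h\|_*.\tag{10}$$

A subsequence therefore converges to a tempered distribution $x$, with $|\langle x,g\rangle|\ge\frac12$. The limit also satisfies (10), by Fatou's lemma.

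Now pass to the limit in $D(\lambda_n)/F(\lambda_n)\to0$. Dominated convergence applies on bounded sets, while (8) and (10) make the tails uniformly small. We obtain

$$\int|\langle\pi(z)x,h\rangle|\,da(z)=\int|\langle\pi(z)x,h\rangle|\,dm(z)\tag{11}$$

for $(a,m)\in\mathcal C_0$ and $h\in\mathcal D$. Both sides are seminorms in $h$ bounded by a multiple of $\|h\|_*$. Hence (11) holds for all $h\in\mathcal S$.

*Step 3: The group.* Let $\Gamma=\{z:\pi(z)x\in\mathbb Cx\}$, a closed subgroup. By (1), $[z,z']\in\mathbb Z$ for all $z,z'\in\Gamma$. If $\Gamma$ contains two independent vectors, this forces it to be a lattice of integer cell area. Otherwise it lies in a line.

For $z\in\Gamma$, the first bound in (10), applied to all integer multiples of $z$, shows that the eigenvalue of $\pi(z)$ on $x$ has modulus one. So $|\langle\pi(z)x,h\rangle|$ is constant on each coset of $\Gamma$.

Fix $(a,m)\in\mathcal C_0$ and $z_0\in\mathbb R^2$, and let $W=\{h\in\mathcal S:\langle\pi(z_0)x,h\rangle=0\}$. If $z\notin z_0+\Gamma$, then $\pi(z)x$ is not a multiple of $\pi(z_0)x$, so it does not vanish on $W$. Choose $h_1,h_2,\dots$ with dense span in $W$, scaled so that $h=\sum t_ih_i$ converges in $\mathcal S$ for all $t_i\in[0,1]$. Take the $t_i$ independent and uniform. For each $z\notin z_0+\Gamma$ we then have $\langle\pi(z)x,h\rangle\ne0$ almost surely. By Fubini's theorem, there is an $h\in W$ for which the zero set of $z\mapsto\langle\pi(z)x,h\rangle$ equals $z_0+\Gamma$ up to an $(a+m)$-null set.

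Choose $h'\in\mathcal S$ with $|\langle\pi(z_0)x,h'\rangle|=1$. For $u,v\in\mathbb C$ and $t>0$, the quotient

$$\frac{|u+tv|+|u-tv|-2|u|}{2t}$$

lies in $[0,|v|]$ and tends to $|v|\,1_{\{u=0\}}$ as $t\to0$. Apply (11) to $h+th'$, $h-th'$ and $h$. Dominated convergence gives $a(z_0+\Gamma)=m(z_0+\Gamma)$. Since $a$ has finite support and $\|m\|\le\|a\|$, the two images coincide. ∎

To prove Theorem 2, take $\mathbf z$ outside the null set of Lemma 1 and with $z_i-z_j\notin\Gamma$ for $i\ne j$. The latter condition excludes only a null set. The case $c=0$ is trivial, so normalize $\|s\|=1$. If $H_\mu f=H_sf$ and $\|\mu\|\le1$, then $(|s|,|\mu|)\in\mathcal C$. By Lemma 2, $|\mu|$ and $|s|$ have the same image in $\mathbb R^2/\Gamma$. In particular $\|\mu\|=1$, and both assertions follow. ∎

### C. Theorem 3

Our criterion is an analog of Wiener's formula for the atoms of a measure. A version for measures on the line, observed through their short-time Fourier transform, appears in [10].

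**Lemma 3.** *Suppose $v_n\in L^2$, and the functions $\Psi_n(z)=\langle\pi(z)f,v_n\rangle$ are uniformly bounded and converge pointwise to $1_{\{0\}}$. Then*

$$\mu(\{\zeta\})=\lim_n\langle H_\mu f,\pi(\zeta)v_n\rangle$$

*for every finite measure $\mu$ and every $\zeta$. Consequently $f$ is perfect.*

*Proof.* By (1), for $\zeta=(\tau',\omega')$,

$$\langle H_\mu f,\pi(\zeta)v_n\rangle=\int e(\tau'(\omega-\omega'))\,\Psi_n(z-\zeta)\,d\mu(z).\tag{12}$$

Dominated convergence gives the formula. If $\mu$ has the same echo as a scene $s$, then $\mu-s$ has no atoms. Hence $\|\mu\|=\|s\|+\|\mu-s\|$. ∎

Write $\langle t\rangle=(1+t^2)^{1/2}$, and suppose first that $\alpha\le3/2$. For $T\ge2$ put

$$v_T(t)=T^{-1}\langle t\rangle^\alpha e(t^3)\,1_{[T,2T]}(t).$$

Then $\Psi_T(z)=\langle\pi(z)f_\alpha,v_T\rangle=T^{-1}\int_T^{2T}A\,e(\varphi)$, where

$$A(t)=\frac{\langle t\rangle^\alpha}{\langle t-\tau\rangle^\alpha},\qquad\varphi(t)=-3\tau t^2+(3\tau^2+\omega)t-\tau^3 .$$

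The function $A$ has at most three intervals of monotonicity, so $\int|A'|\le3\sup A$ on $[T,2T]$. On this interval $A\le CT^\alpha$ always, $A\le C$ if $|\tau|\le T/2$, and $A\le1+C/T$ if $|\tau|\le1$. In particular,

$$\Psi_T(0)=1,\qquad|\Psi_T(z)|\le1+C/T\quad\text{for }|z|\le1.\tag{13}$$

Let $0<\Delta\le1$, $T\ge2/\Delta$ and $|z|\ge\Delta$. We apply Proposition 3 in three cases.

- If $|\tau|<\Delta/(100T)$, then $|\omega|\ge\Delta/2$ and $|\varphi'|\ge\Delta/4$. So $|\Psi_T(z)|\le C(T\Delta)^{-1}$.
- If $\Delta/(100T)\le|\tau|\le T/2$, then $|\varphi''|=6|\tau|$ gives $|\Psi_T(z)|\le C(T\Delta)^{-1/2}$.
- If $|\tau|>T/2$, the same derivative gives $|\Psi_T(z)|\le CT^{\alpha-3/2}$.

Thus, with $\gamma=\min(\frac12,\frac32-\alpha)\ge0$,

$$|\Psi_T(z)|\le C(T\Delta)^{-\gamma}\quad\text{for }|z|\ge\Delta.\tag{14}$$

By (13) and (14) with $\Delta=1$, the $\Psi_T$ are uniformly bounded. For fixed $z\ne0$ the third case does not occur once $T$ is large, so $\Psi_T(z)\to0$. This includes the endpoint $\alpha=3/2$. By Lemma 3, $f_\alpha$ is perfect.

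Now let $\alpha>3/2$, and put $u_\tau(t)=\langle t\rangle^{-\alpha}g(t-\tau)e(t^3-3\tau^2t)$. Then

$$|V_gf_\alpha(\tau,\omega)|=|\hat u_\tau(\omega-3\tau^2)|,\qquad\|u_\tau\|_2\le C\langle\tau\rangle^{-\alpha},\qquad\|u_\tau'\|_2\le C\langle\tau\rangle^{1-\alpha}.$$

Cauchy–Schwarz and Plancherel give $\|\hat u\|_1\le C\|u\|_2^{1/2}\|u'\|_2^{1/2}$. Hence $\|V_gf_\alpha\|_1\le C\int\langle\tau\rangle^{1/2-\alpha}d\tau<\infty$. By Theorem 1, $f_\alpha$ is not perfect. ∎

### D. Theorem 4

Let $U(z)=1+|\tau|^p+|\omega|^q$. The marginals of $|V_gf|^2$ are the convolutions of $|f|^2$ and $|\hat f|^2$ with $g^2$. So $f\in X_{p,q}$ exactly when $\int U|V_gf|^2<\infty$.

If $1/p+1/q<1$, then $1/U$ is integrable, and Cauchy–Schwarz gives the known embedding $X_{p,q}\subset S_0$ (see [11]). Theorem 1 then excludes perfect pulses.

Suppose $1/p+1/q\ge1$. Increasing $p$ and $q$ only shrinks $X_{p,q}$, so we may assume $1/p+1/q=1$.

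*Step 1: The pulse.* Choose a real smooth $\phi$, supported in $[0,1]$, with $\sum_k\phi(t-k/2)^2=2$. Disjointness of supports and periodization of $\phi^2$ give

$$\langle\pi(z)\phi,\phi\rangle=1_{\{0\}}(z)\quad\text{for }z\in\mathbb Z\times2\mathbb Z.\tag{15}$$

For $n=(k,l)\in\mathbb Z^2$ put

$$\lambda_n=(k/2,\,l),\quad r_n=\max(2,|k|^p,|l|^q),\quad b_n=\frac1{r_n\log r_n},\quad\sigma_n=e\big(\sqrt2\,(k^3+l^3)\big),$$

and define

$$f_*=\sum_nb_n\sigma_n\,\pi(\lambda_n)\phi .$$

For $u\ge2$, the set $Q_u=\{n:r_n\le u\}$ is a centered rectangle with $\#Q_u\asymp u$. It follows that $\sum b_n=\infty$ and $\sum b_n^2r_n<\infty$.

Since $V_g\phi$ decays rapidly, Cauchy–Schwarz gives, for any finite set $J$,

$$\Big|V_g\sum_{n\in J}b_n\sigma_n\pi(\lambda_n)\phi\,(z)\Big|^2\le C\sum_{n\in J}b_n^2\,|V_g\phi(z-\lambda_n)|.$$

The integral of the right side against $U$ is at most $C\sum_Jb_n^2r_n$. So the series converges, and $f_*\in X_{p,q}$.

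*Step 2: The filters.* For $R\ge2$ let

$$B_R=\sum_{n\in Q_R}b_n,\qquad v_R=B_R^{-1}\sum_{n\in Q_R}\sigma_n\pi(\lambda_n)\phi .$$

Note that $B_R\to\infty$. By (1),

$$\langle\pi(z)f_*,v_R\rangle=\sum_{d\in\mathbb Z^2}\langle\pi(z)\phi,\pi(\lambda_d)\phi\rangle\,S_R(d,z),\tag{16}$$

where $S_R(d,z)=B_R^{-1}\sum_{n\in Q_R-d}b_n\,e(P_1(k)+P_2(l))$ and

$$P_1(k)=\sqrt2\big(k^3-(k+d_1)^3\big)+\tfrac12(\omega-d_2)k,\qquad P_2(l)=\sqrt2\big(l^3-(l+d_2)^3\big)-\tau l .$$

Let $w(u)=-\frac{d}{du}\frac1{u\log u}>0$, so that $b_n=\int_2^\infty1_{Q_u}(n)\,w(u)\,du$. Then

$$B_R=\int_2^\infty\#Q_{\min(u,R)}\,w(u)\,du,\qquad B_RS_R=\int_2^\infty\sum_{Q_u\cap(Q_R-d)}e(P_1+P_2)\,w(u)\,du.\tag{17}$$

The inner sum has at most $\#Q_{\min(u,R)}$ terms, so $|S_R|\le1$.

Fix $d$ and $z$, and suppose that $d\ne0$ or $z\notin\mathbb Z\times2\mathbb Z$. Then one of $P_1,P_2$ is either quadratic with irrational leading coefficient or linear with noninteger slope. By Proposition 4 or the geometric series, the mean of $e(P_1+P_2)$ over $Q_u$ tends to zero as $u\to\infty$.

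Corresponding sides of the rectangles $Q_u\cap(Q_R-d)$ and $Q_{\min(u,R)}$ are at most $|d|$ apart. So the inner sum in (17) is $o(\#Q_{\min(u,R)})$ as $\min(u,R)\to\infty$. Since $B_R\to\infty$, we get $S_R(d,z)\to0$.

The remaining terms have $d=0$ and $z\in\mathbb Z\times2\mathbb Z$. They are given by (15) and $S_R(0,0)=1$. Finally, $\sum_d|\langle\pi(z)\phi,\pi(\lambda_d)\phi\rangle|$ is bounded uniformly in $z$. So (16) is uniformly bounded and converges pointwise to $1_{\{0\}}$.

For $h\in\mathcal S$, rapid decay gives $\sup_z|\langle\pi(z)h,v_R\rangle|\le C_h/B_R\to0$. Lemma 3 therefore applies to $h+\varepsilon f_*$ with the filters $v_R/\bar\varepsilon$. ∎

### E. Theorem 5

Put $\xi=\varepsilon\Delta^{-\beta}$. Since $\|\mu^\star\|\le\|s\|\le1$, the bound is trivial if $\xi>1$. Otherwise take the filter $v_T$ from the proof of Theorem 3, with $T\Delta=2\xi^{-1/(\beta+\gamma)}$.

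Let $\eta=C\xi^{\gamma/(\beta+\gamma)}$, with $C$ large enough depending on $\alpha$. By (13) and (14), $|\Psi_T|\le1+\eta$ on $|z|<\Delta$ and $|\Psi_T|\le\eta$ elsewhere. Also $\|v_T\|_2\le C_\alpha T^\beta$, so $2\varepsilon\|v_T\|_2\le\eta$. Since $\|H_{\mu^\star}f-H_sf\|_2\le2\varepsilon$, (12) yields

$$|c_j|-\eta\le|\langle H_sf,\pi(z_j)v_T\rangle|\le|\langle H_{\mu^\star}f,\pi(z_j)v_T\rangle|+\eta\le|\mu^\star|(B_j)+3\eta .$$

Thus $d_j=|\mu^\star|(B_j)-|c_j|$ satisfies $d_j\ge-4\eta$. Let $d_0$ be the mass of $|\mu^\star|$ outside the discs. The discs are disjoint and $\|\mu^\star\|\le\|s\|$, so $d_0+\sum_{j\ge1}d_j\le0$. Hence

$$d_0+\sum_{j\ge1}|d_j|\le2\sum_{j\ge1}\max(-d_j,0)\le8K\eta .$$

For the converse take $s=\frac12(\delta_{(0,2\Delta)}-\delta_0)$. Since $1<2\alpha<3$,

$$\|H_sf_\alpha\|_2^2=\int\frac{\sin^2(2\pi\Delta t)}{\langle t\rangle^{2\alpha}}\,dt\le\Delta^{2\beta}\int\frac{\sin^2(2\pi t)}{|t|^{2\alpha}}\,dt=C_\alpha\Delta^{2\beta}.\qquad∎$$
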